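# Morphing Distances Into a Metric: Dimension-Free Stability in $\ell_p$ Holds Only for $p=2$ and $p=\infty$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ailon and Liberty proposed to judge an algorithm that removes inconsistencies from pairwise data by its error against an unknown ground truth. They also introduced a continuous process that morphs a distance function into a metric. A guarantee of their kind says that the output changes little when a *consistent* input is perturbed. We ask whether a morphing can respond in this way to perturbations of *every* input.

We show that it cannot. Fix $1\le p<\infty$ with $p\ne2$. Every map that sends $[0,1]$-valued distance functions on $n$ points to metrics, and leaves metrics unchanged, has $\ell_p$ Lipschitz constant $\exp(\Omega((\log n)^{1/5}))$. If its error against the truth is within a constant factor of the input's error, the bound becomes $\exp(\Omega((\log n)^{1/4}))$. Randomization and unlimited running time do not help. For $p=2$ and $p=\infty$, the constants 1 and 4 suffice.

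The same lower bounds hold for the Hamming sensitivity of approximation algorithms for Metric Violation Distance, triangle-free editing and transitivity editing. The first bound applies at every finite approximation ratio, and the second at every constant ratio. The proof plants a violated triangle in a random, nearly consistent input in such a way that none of its edges can react to it stably.

## 1 Introduction

The "true" cost of an error minimization problem was introduced by Ailon and Liberty [1] in the context of Correlation Clustering [2]. An unknown object $\tau$ satisfies some consistency constraints, and we see a corrupted copy $h$ that may violate them. We must output a consistent object whose distance from $\tau$ is at most $C$ times that of $h$, whatever $\tau$ is. Ailon and Liberty obtained $C=2$ in expectation for clusterings. They also gave a differential equation, driven by violations of the triangle inequality, that morphs a distance function into a metric, and suggested that it might have other uses.

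Write $M(h)$ for the output. Since $M(\tau)=\tau$, a true cost guarantee reads
$$\|M(h)-M(\tau)\|\le C\,\|h-\tau\| .$$
This is a Lipschitz condition in which one of the two inputs must be consistent. In this paper we ask whether that restriction can be removed when the consistent objects are metrics. Is there a morphing for which a small change to any input causes a comparably small change to the output?

**An Example.** A database stores estimated distances between $n$ records, and repairs them into a metric before building an index. The next day a few estimates are revised, and the repair is computed afresh. We would like the repaired table to change by about as much as the raw table did. A true cost guarantee bounds this change only in terms of the total error in the two raw tables, which may be far larger than the revision.

**Reasons to Expect Stability.** In every norm, a nearest metric achieves $C=2$. In the Euclidean norm the nearest metric is even a 1-Lipschitz function of the input. Constraints on two variables can also be repaired stably. Censor-Hillel, Haramaty and Karnin [10] showed that the random greedy maximal independent set changes by $O(1)$ vertices in expectation when a vertex or an edge is inserted or deleted. Finally, triangle inequalities leave room to overcorrect, and we are willing to lose large factors in order to gain stability.

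Our main result is that no morphing is stable in $\ell_1$, the norm that corresponds to the Hamming cost of [1]. Its Lipschitz constant must grow faster than every power of $\log n$. The same holds in $\ell_p$ for each fixed finite $p\neq2$. Together with two simple upper bounds, this determines all $p$ for which a constant independent of $n$ is possible. The lower bound covers the differential equation of [1], exact optimization with any tie-breaking rule, and every algorithm with a finite approximation ratio.

Our work is related to metric repair. Brickell, Dhillon, Sra and Tropp [3] studied the nearest metric in $\ell_p$. Minimizing the number of changed entries is the Metric Violation Distance problem [4, 5]. It has an $O(\log n)$ approximation due to Cohen-Addad, Fan, Lee and de Mesmay [6], and a recent constant factor approximation due to Fan [7]. These guarantees concern one input at a time.

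Stability between inputs has been studied under the names sensitivity [8] and Lipschitz continuity [9]. The closest lower bounds we know are those of Fleming and Yoshida [11]. They adapt the PCP construction to prove polynomial sensitivity bounds, for example for $(1+\varepsilon)$-approximate vertex cover, and ask for similar bounds for problems solvable in polynomial time. Our bounds are smaller than polynomial, but they hold at every finite approximation ratio. In particular they apply to easy tasks, such as deleting at most three times the optimal number of edges to make a graph triangle-free.

The proof uses a random input whose entries depend on linear forms in a Gaussian vector. Its violations can all be removed by changing very few entries. We then shift the Gaussian vector so that one chosen triangle becomes violated. Seen from an edge of that triangle, the shift has two parts. One part changes the distribution too little to justify repairing the edge. The other is statistically conspicuous, but lies in a direction along which a stable repair can hardly vary.

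Section 2 states the results. Section 3 reduces the lower bounds to a statement about covering triangles. Sections 4 and 5 prove that statement, with one linear algebra lemma deferred to the appendix. Section 6 gives the upper bounds, and Section 7 discusses the origins of the method and what remains open.

## 2 Definitions and Statement of Results

Let $V$ be a set of $n\ge3$ points. Following [1], let $\mathcal K$ be the set of $[0,1]$-valued functions on unordered pairs of $V$. Let $\Delta\subseteq\mathcal K$ consist of those that satisfy all triangle inequalities. We call them metrics, allowing zero distances. Logarithms are natural.

**Definition 2.1.** *A morphing is a map $M:\mathcal K\to\Delta$ with $M(\tau)=\tau$ for all $\tau\in\Delta$. Let $C,L\ge1$. The morphing has true cost factor $C$ in $\ell_p$ if*
$$\|M(h)-\tau\|_p\le C\|h-\tau\|_p\qquad\text{for all }h\in\mathcal K,\ \tau\in\Delta .$$
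*It is $L$-stable in $\ell_p$ if*
$$\|M(h)-M(h')\|_p\le L\|h-h'\|_p\qquad\text{for all }h,h'\in\mathcal K .$$

An $L$-stable morphing has true cost factor $L$. Our first result shows that the converse fails, however the morphing is chosen.

**Theorem 2.1.** *Fix $1\le p<\infty$ with $p\ne2$. There are $c_1,c_2,c_3>0$, depending only on $p$, such that every $L$-stable morphing in $\ell_p$ with true cost factor $C$ satisfies*
$$L\ \ge\ (2C)^{-c_1}\exp\!\left(c_2\Big(\frac{\log n}{\log 2C}\Big)^{1/4}\right). \tag{1}$$
*Regardless of $C$,*
$$L\ \ge\ \tfrac12\exp\!\big(c_3(\log n)^{1/5}\big). \tag{2}$$

**Observation 2.1.** *Theorem 2.1 also holds for randomized morphings, with true cost measured in expectation and stability measured by the $\ell_p$ earthmover distance between output distributions.*

Indeed, $\Delta$ is convex, so the expected output is a deterministic morphing. By convexity of the norm it inherits both guarantees.

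The two excluded exponents do allow stability.

**Theorem 2.2.** *There is a 1-stable morphing in $\ell_2$ and a 4-stable morphing in $\ell_\infty$. For every $1\le p<\infty$ there is an $n^{|2/p-1|}$-stable morphing in $\ell_p$.*

We next turn to discrete problems, where the cost is the number of entries changed. A randomized algorithm has *sensitivity at most $L$* if, for any two inputs differing in one entry, its outputs can be coupled to differ in at most $L$ entries in expectation.

**Theorem 2.3.** *Consider any of the following tasks on $n$ points:*

1. *editing a $\{1,2,3\}$-valued distance function into a real-valued metric;*
2. *editing a graph into a triangle-free graph;*
3. *editing a directed graph into a transitive one.*

*If a randomized algorithm always outputs a feasible solution, has expected approximation ratio $C<\infty$, and has sensitivity at most $L$, where $C,L\ge1$, then (1) and (2) hold with absolute constants.*

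Both lower bounds come from the following abstraction. We regard a triangle as a set of three edges.

**Definition 2.2.** *Given a graph with edge set $E$, a $(C,L)$-cover rule in $\ell_p$ is a map $F:[0,1]^E\to[0,1]^E$ such that, for all $z,z'$:*

- *(a) $\sum_{e\in T}F_e(z)\ge1$ for every triangle $T$ on which $z$ is identically 1;*
- *(b) $\|F(z)\|_p\le C|B|^{1/p}$ whenever $B\subseteq E$ meets every triangle contained in the support of $z$;*
- *(c) $\|F(z)-F(z')\|_p\le L\|z-z'\|_p$.*

**Theorem 2.4.** *Fix $1\le p<\infty$ with $p\ne2$. There are $A,\alpha>0$ and $m_0\ge2$, depending only on $p$, with the following property. For every integer $m\ge m_0$ and real $t\ge8$, there is a tripartite graph with at most $\exp(Am^2t^2)$ vertices on which every $(C,L)$-cover rule in $\ell_p$ satisfies*
$$C\exp(-t^2)+L\exp(At^2-\alpha\sqrt m)\ \ge\ \tfrac14 .$$

## 3 From Morphings to Cover Rules

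In this section we derive Theorems 2.1 and 2.3 from Theorem 2.4.

**Lemma 3.1.** *Fix $p$ as in Theorem 2.4, and let $C,L\ge1$. If every tripartite graph on at most $n$ vertices has a $(2C,2L)$-cover rule in $\ell_p$, then (1) and (2) hold.*

*Proof.* Put $t^2=64+\log 2C$, so that $t^2\le100\log 2C$. Put $m=\lfloor\sqrt{\log n/(At^2)}\rfloor$.

If $m\ge m_0$, the graph of Theorem 2.4 has at most $n$ vertices. Since $2C\exp(-t^2)\le1/8$, we get
$$L\ge\tfrac1{16}\exp(\alpha\sqrt m-At^2).$$
This gives (1). If $m<m_0$, then $\log n/\log 2C$ is bounded in terms of $p$, and (1) follows from $L\ge1$ by increasing $c_1$.

For (2), let $z$ and $B$ be as in (b), and obtain $z'$ from $z$ by setting the entries in $B$ to zero. Then $F(z')=0$, by (b) applied with the empty set. So (c) gives $\|F(z)\|_p\le2L|B|^{1/p}$. Every $(2C,2L)$-cover rule is therefore a $(2L,2L)$-cover rule, and (1) holds with $C=L$. Hence
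$$(c_1+1)\log 2L\ \ge\ c_2\Big(\frac{\log n}{\log 2L}\Big)^{1/4},$$
which rearranges to (2). □

Fix a tripartite graph with parts $V_1,V_2,V_3\subseteq V$ and edge set $E$. For $z\in[0,1]^E$ define $h_z\in\mathcal K$ by
$$3h_z(e)=\begin{cases}2-z_e& \text{if } e\in E\text{ has an endpoint in }V_2,\\ 2+z_e& \text{if } e\in E\text{ joins }V_1\text{ to }V_3,\\ 2&\text{for every other pair } e.\end{cases}$$

**Lemma 3.2.** *If the support of $z$ contains no triangle, then $h_z\in\Delta$.*

*Proof.* All values of $3h_z$ lie in $[1,3]$. In a violated triangle the long side must therefore exceed 2. The other two sides sum to less than 3, so each is less than 2. All three sides then belong to the support of $z$. □

*Proof of Theorem 2.1.* Given a morphing $M$, define
$$F_e(z)=\min\{1,\ 3\,|M(h_z)(e)-h_z(e)|\}.$$
If $z$ is 1 on a triangle, its sides in $h_z$ are $1/3,1/3,1$. Any metric differs from these values by at least $1/3$ in total. This proves (a).

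Given $B$ as in (b), set the entries of $z$ in $B$ to zero to obtain $z'$. By Lemma 3.2, $\tau=h_{z'}$ is a metric. Thus
$$\|F(z)\|_p\le3\|M(h_z)-h_z\|_p\le3(C+1)\|h_z-\tau\|_p\le(C+1)|B|^{1/p}.$$
Finally, $z\mapsto3(M(h_z)-h_z)$ is $(L+1)$-Lipschitz in $\ell_p$, and hence so is $F$. Lemma 3.1 applies. □

*Proof of Theorem 2.3.* For each task we encode a subgraph $H\subseteq E$ as an input $I(H)$.

1. For metrics, take $3h_z$, where $z$ is the indicator of $H$.
2. For graphs, take $H$ itself.
3. For directed graphs, include the edges of $H$ from $V_1$ to $V_2$ and from $V_2$ to $V_3$. Also include all arcs from $V_1$ to $V_3$ except those corresponding to edges of $H$.

In each case, changing one edge of $H$ changes just the corresponding entry of $I(H)$. If $H$ is triangle-free, then $I(H)$ is feasible. Every feasible solution differs from $I(H)$ on some edge of each triangle of $H$.

Choose $\theta$ uniformly in $(0,1)$ and let $H_\theta(z)=\{e:z_e>\theta\}$. Let $F_e(z)$ be the probability that the algorithm changes entry $e$ of $I(H_\theta(z))$. Property (a) follows from feasibility. Property (b) holds with $p=1$ and constant $C$, because $H_\theta(z)\setminus B$ is triangle-free.

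When one input entry changes, the two sets of edited entries can be coupled to differ in at most $L+1$ places in expectation. The sets $H_\theta(z)$ and $H_\theta(z')$ differ in $\|z-z'\|_1$ edges in expectation. So (c) holds with constant $L+1$, and Lemma 3.1 applies. □

## 4 The Hard Graph

We construct the graph of Theorem 2.4. Fix $p$, and let $p'$ be its conjugate exponent, with $p'=\infty$ when $p=1$. Norms without a subscript are Euclidean.

### 4.1 Vectors That Sum to Zero on Lines

Let $X=\mathbb Z_3^m$ with the Hamming distance. A *line* is a set of three points that agree in all coordinates but one. Each point lies on $m$ lines.

For a function $\psi$ on $\{0,\dots,m\}$ and a point $a\in X$, define $\psi_a\in\mathbb R^X$ by $\psi_a(o)=\psi(\operatorname{dist}(a,o))$. We call such a vector *radial about $a$*. Let
$$\varphi(r)=(2/3)^{m/2}(-1/2)^r .$$
The distances from any point to the three points of a line have the form $r,r+1,r+1$. Therefore
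$$\sum_{a\in\ell}\varphi_a=0\qquad\text{for every line }\ell. \tag{3}$$

The entries of $\varphi_a$ at distance $r$ from $a$ have total squared value
$$\binom mr2^r\varphi(r)^2=\binom mr(1/3)^r(2/3)^{m-r}.$$
Thus $\|\varphi_a\|=1$, and its squared mass is binomially distributed over the distances, with mean $m/3$ and standard deviation $\sigma=\sqrt{2m}/3$.

Put $q=\sqrt{40p}$. Let $Z(r)=(r-m/3)/\sigma$ if $p<2$, and $Z(r)=(m/3-r)/\sigma$ if $p>2$. We take two disjoint pieces of $\varphi$:
$$s(r)=\varphi(r)\,\mathbf 1[Z(r)\le q],\qquad u(r)=\varphi(r)\,\mathbf 1[Z(r)\ge q+1].$$
Chebyshev's inequality gives
$$\|\varphi_a-s_a\|^2\le\frac1{40p},\qquad \frac12\le\|s_a\|^2\le1. \tag{4}$$

Let $\gamma$ be half the probability that a standard Gaussian exceeds $q+1$. By the central limit theorem, we can choose $m_0\ge2$ so that $\|u_a\|^2\ge\gamma$ for all $m\ge m_0$. Define the radial vectors
$$v_a=\frac{u_a}{\|u_a\|^2},\qquad \zeta_a=v_a-\frac{s_a}{\|s_a\|^2}.$$
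Since $s_a$ and $v_a$ have disjoint supports,
$$1\le\|v_a\|^2\le1/\gamma,\quad\|\zeta_a\|^2\le3/\gamma,\quad\langle\zeta_a,s_a\rangle=-1,\quad\langle\zeta_a,\varphi_a\rangle=0. \tag{5}$$

The next lemma is the only place where $p\ne2$ matters. Set $\alpha=|2/p-1|\,(\sqrt2/3)\log2>0$.

**Lemma 4.1.** $\|s_a\|_p\,\|v_a\|_{p'}\le\gamma^{-1}\exp(-\alpha\sqrt m)$.

*Proof.* Let $\lambda_0$ and $\lambda_1$ be the values of $(2/3)^{m/2}2^{-r}$ at the real numbers $r$ with $Z(r)=q$ and $Z(r)=q+1$, respectively.

If $p<2$, the nonzero entries of $s_a$ have magnitude at least $\lambda_0$, and those of $u_a$ have magnitude at most $\lambda_1$. If $p>2$, both inequalities are reversed. Write $|x|^p=x^2|x|^{p-2}$, and likewise for $p'$. Since $\|s_a\|,\|u_a\|\le1$, in both cases we obtain
$$\|s_a\|_p\le\lambda_0^{1-2/p},\qquad\|u_a\|_{p'}\le\lambda_1^{1-2/p'}=\lambda_1^{2/p-1}.$$
The second bound is immediate when $p'=\infty$. The product is at most $(\lambda_1/\lambda_0)^{2/p-1}=2^{-\sigma|2/p-1|}$. Divide by $\|u_a\|^2\ge\gamma$. □

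The following lemma supplies the shift used for planting. It assigns a single vector to each line. From each of the line's three points $a$, that vector looks like $\zeta_a$ plus a remainder that averages to zero over the lines through $a$. The proof is in Appendix A.

**Lemma 4.2.** *There are vectors $\beta_\ell\in\mathbb R^X$, one for each line, and a number $0\le\rho\le3m/\gamma$ with the following properties. For $a\in\ell$ write $w_{a,\ell}=\beta_\ell-\zeta_a$. Then:*

1. *$w_{a,\ell}$ is orthogonal to every vector that is radial about $a$.*
2. *For lines $\ell,\ell'$ through $a$, the inner product $\langle w_{a,\ell},w_{a,\ell'}\rangle$ equals $\rho$ if $\ell=\ell'$, and $-\rho/(m-1)$ otherwise.*

### 4.2 Taking Many Copies

To make the remainder hard to detect, we use
$$k=\lceil18mt^2/\gamma^2\rceil$$
copies of this configuration. A *type* is an element $y=(y_1,\dots,y_k)$ of $Y=X^k$. For $\psi\in\{\varphi,s,v,\zeta\}$ define the concatenation
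$$\psi_y=k^{-1/2}(\psi_{y_1},\dots,\psi_{y_k})\in\mathbb R^d,\qquad d=k3^m .$$
Relations (4) and (5) hold with $y$ in place of $a$. So does Lemma 4.1, because its two norms are multiplied by $k^{1/p-1/2}$ and $k^{1/p'-1/2}$, whose product is 1.

Call three types $y,y',y''$ *aligned* if $\{y_j,y'_j,y''_j\}$ is a line for every $j$. By (3), aligned types satisfy $\varphi_y+\varphi_{y'}+\varphi_{y''}=0$.

### 4.3 Turning Zero Sums Into Triangles

We use the familiar correspondence between three-term equations and triangles, which goes back to Ruzsa and Szemerédi [16]. Choose a prime $N$ with $2|Y|^3<N\le4|Y|^3$.

**Lemma 4.3.** *There is an injection $\chi:Y\to\mathbb Z_N$ such that $\chi(y)+\chi(y')+\chi(y'')=0$ if and only if $\varphi_y+\varphi_{y'}+\varphi_{y''}=0$.*

*Proof.* After a common rescaling, the vectors $\varphi_y$ are distinct integer vectors with entries of magnitude at most $2^m$. Apply a uniformly random linear functional modulo $N$ to define $\chi$. Zero sums are preserved.

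Since $N>3\cdot2^m$, each nonzero sum of three vectors and each nonzero difference of two remains nonzero modulo $N$. Each is therefore mapped to zero with probability $1/N$. There are at most $|Y|^3+|Y|^2<N$ such events, so some functional avoids them all. □

Let $V_1,V_2,V_3$ be copies of $\mathbb Z_N$, with indices taken modulo 3. For every $i$, every $x\in V_i$ and every $y\in Y$, join $x$ to $x+\chi(y)\in V_{i+1}$ by an edge of type $y$. This is our graph. Its number of vertices is
$$3N\le12\cdot3^{3mk}\le\exp(Am^2t^2)$$
for sufficiently large $A=A(p)$.

Write $\varphi_e,s_e,v_e,\zeta_e$ for the vectors belonging to the type of an edge $e$. By Lemma 4.3,
$$\sum_{e\in T}\varphi_e=0\qquad\text{for every triangle }T. \tag{6}$$

## 5 Planting a Triangle

We prove Theorem 2.4. Let $F$ be a $(C,L)$-cover rule on the graph just constructed. For $\omega\in\mathbb R^d$ define
$$z_e(\omega)=\min\{1,\max\{0,-\langle s_e,\omega\rangle-t/2\}\},\qquad f_e(\omega)=F_e(z(\omega)).$$
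The functions $f_e$ take values in $[0,1]$. They are Lipschitz, and hence differentiable almost everywhere by Rademacher's theorem.

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$, independent of all other choices. We use the tail bound $\Pr[\langle x,g\rangle>r]\le\exp(-r^2/(2\|x\|^2))$ for $r>0$.

### 5.1 The Input Without Planting

**Lemma 5.1.** *For a uniformly random edge $e$,*
$$\mathbb E f_e(g)\le C\exp(-5t^2),\qquad \mathbb E\,|\langle\nabla f_e(g),v_e\rangle|\le L\gamma^{-1}\exp(-\alpha\sqrt m).$$

*Proof.* Let $B(\omega)=\{e:\langle\varphi_e-s_e,\omega\rangle>t/2\}$. If a triangle $T$ lies in the support of $z(\omega)$, then $\sum_{e\in T}\langle s_e,\omega\rangle<-3t/2$. By (6), some edge of $T$ belongs to $B(\omega)$.

By (4), each edge belongs to $B(g)$ with probability at most $\exp(-5pt^2)$. Property (b) and two applications of Jensen's inequality give
$$\mathbb E f_e(g)\le\mathbb E\Big(\frac1{|E|}\sum_{e'}f_{e'}(g)^p\Big)^{1/p}\le C\Big(\frac{\mathbb E|B(g)|}{|E|}\Big)^{1/p}\le C\exp(-5t^2).$$

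For the second bound, changing coordinate $i$ of $\omega$ by $\delta$ changes $z_e$ by at most $|\delta s_e(i)|$. So wherever $f$ is differentiable, (c) implies
$$\sum_e|\partial_if_e|^p\le L^p\sum_e|s_e(i)|^p .$$
Sum over $i$. Since $\|s_e\|_p$ is the same for all edges, the average of $\|\nabla f_e\|_p$ over $e$ is at most $L\|s_e\|_p$. Hölder's inequality and Lemma 4.1 finish the proof. □

### 5.2 The Planted Input

Independently for $j=1,\dots,k$, choose a uniformly random line $\ell_j$ and a uniformly random ordering $(y_j,y'_j,y''_j)$ of its points. The resulting types are aligned. For an independent uniform $x\in\mathbb Z_N$, the vertices
$$x\in V_1,\qquad x+\chi(y)\in V_2,\qquad x+\chi(y)+\chi(y')\in V_3$$
form a triangle $T$ whose edges have types $y,y',y''$.

Let $e$ be a uniformly random edge of $T$. Its type is uniform, and its starting vertex is uniform and independent of the three types. Thus $e$ is uniform in $E$. Given $e$, the lines $\ell_j$ are independent, and $\ell_j$ is uniform among the $m$ lines through the $j$th component of the type of $e$.

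Define
$$\beta=k^{-1/2}(\beta_{\ell_1},\dots,\beta_{\ell_k}),\qquad \omega_\lambda=g+t\beta-(1-\lambda)tv_e\quad(0\le\lambda\le1).$$
The endpoint $\omega_1=g+t\beta$ is the planted vector. It does not depend on which edge of $T$ was chosen.

**Lemma 5.2.** $\mathbb E f_e(\omega_1)\ge0.32$.

*Proof.* For each $e'\in T$, Lemma 4.2 and (5) give $\langle s_{e'},\beta\rangle=-1$. Hence $z_{e'}(\omega_1)=1$ unless $\langle s_{e'},g\rangle>t/2-1$. Since $t\ge8$, this exception has probability at most $\exp(-9/2)$.

When no exception occurs on $T$, property (a) gives $\sum_{e'\in T}f_{e'}(\omega_1)\ge1$. The expectation is therefore at least $\frac13(1-3\exp(-9/2))>0.32$. □

### 5.3 Change of Measure

We now compare $(e,\omega_\lambda)$ with $(e,g)$. At $\lambda=0$ the loss in this comparison is $\exp(4t^2)$, which is outweighed by the factor $\exp(-5t^2)$ in Lemma 5.1.

**Lemma 5.3.** *There is an event $\mathcal G$ of probability at least $0.99$ such that, for every $\lambda\in[0,1]$ and every nonnegative measurable function $H$,*
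$$\mathbb E\big[H(e,\omega_\lambda)\mathbf 1_{\mathcal G}\big]\le\exp(4t^2+2\lambda t^2/\gamma)\,\mathbb E H(e,g).$$

*Proof.* Condition on $e$ and omit it from subscripts. Put $w=\beta-\zeta$ and $\mu=t(w-s/\|s\|^2)$. Then
$$\omega_\lambda=g+\mu+\lambda tv .$$
By Lemma 4.2, $w$ is orthogonal to $s$ and $v$. In particular $\mu\perp v$. The density of $\omega_\lambda$ with respect to the standard Gaussian measure is therefore
$$D_\lambda(\omega)=D_0(\omega)\exp\!\big(\lambda t\langle v,\omega\rangle-\lambda^2t^2\|v\|^2/2\big),$$
where
$$D_0(\omega)=\mathbb E_\mu\exp\!\big(\langle\mu,\omega\rangle-\|\mu\|^2/2\big).$$
The function $D_0$ is constant in the direction $v$. Substituting $\omega_\lambda$ gives
$$D_\lambda(\omega_\lambda)=D_0(\omega_0)\exp\!\big(\lambda t\langle v,g\rangle+\lambda^2t^2\|v\|^2/2\big). \tag{7}$$

We bound $D_0(\omega_0)$ by the standard second moment calculation for Gaussian mixtures (see [17]). Let $(\mu',w')$ be an independent copy of $(\mu,w)$. Integrating over the Gaussian,
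$$\mathbb E D_0(\omega_0)=\mathbb E D_0(g)^2=\mathbb E\exp\langle\mu,\mu'\rangle=\exp(t^2/\|s\|^2)\;\mathbb E\exp\!\big(t^2\langle w,w'\rangle\big).$$

Put $\kappa=t^2\rho/k$, so that $\kappa\le1$. By Lemma 4.2, $t^2\langle w,w'\rangle$ is a sum of $k$ independent variables. Each equals $\kappa$ with probability $1/m$ and $-\kappa/(m-1)$ otherwise. Each thus has mean zero and second moment $\kappa^2/(m-1)$. Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain
$$\mathbb E\exp\!\big(t^2\langle w,w'\rangle\big)\le\exp\!\Big(\frac{t^4\rho^2}{k(m-1)}\Big)\le\exp\!\Big(\frac{t^2m}{2(m-1)}\Big)\le\exp(t^2).$$
Together with (4), this shows that $\mathbb E D_0(\omega_0)\le\exp(3t^2)$.

Let $\mathcal G$ be the event that $D_0(\omega_0)\le\exp(4t^2)$ and $\langle v,g\rangle\le t\|v\|^2$. By Markov's inequality, the Gaussian tail bound and $\|v\|\ge1$, it fails with probability at most $\exp(-t^2)+\exp(-t^2/2)<0.01$.

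On $\mathcal G$, equations (5) and (7) give $D_\lambda(\omega_\lambda)\le\Lambda:=\exp(4t^2+2\lambda t^2/\gamma)$. Consequently
$$\mathbb E\big[H(e,\omega_\lambda)\mathbf 1_{\mathcal G}\big]\le\mathbb E\big[H(e,g)\,D_\lambda(g)\,\mathbf 1[D_\lambda(g)\le\Lambda]\big]\le\Lambda\,\mathbb EH(e,g).$$
Average over $e$. □

### 5.4 Comparing the Two Ends

The function $\lambda\mapsto f_e(\omega_\lambda)$ is Lipschitz. Each $\omega_\lambda$ has a density, so by Fubini's theorem, almost surely $f_e$ is differentiable at $\omega_\lambda$ for almost every $\lambda$. Hence, almost surely,
$$f_e(\omega_1)\le f_e(\omega_0)+t\int_0^1|\langle\nabla f_e(\omega_\lambda),v_e\rangle|\,d\lambda .$$

Multiply by $\mathbf 1_{\mathcal G}$ and take expectations. Since $f_e\le1$, Lemma 5.2 shows that the left side is at least $0.31$. Lemmas 5.3 and 5.1 bound the right side, giving
$$0.31\ \le\ C\exp(-t^2)+L\,\frac t\gamma\,\exp\!\big(4t^2+2t^2/\gamma-\alpha\sqrt m\big).$$
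Increasing $A=A(p)$ if necessary, the last term is at most $L\exp(At^2-\alpha\sqrt m)$. This proves Theorem 2.4. □

## 6 The Two Stable Norms

We prove Theorem 2.2. The Euclidean projection onto the closed convex set $\Delta$ is a morphing, and it is 1-Lipschitz in $\ell_2$. Comparing norms in dimension $\binom n2\le n^2$ shows that it is $n^{|2/p-1|}$-stable in $\ell_p$.

For $\ell_\infty$, let
$$\Gamma(h)=\max\Big\{0,\ \max_{a,b,c\text{ distinct}}\big(h(a,b)-h(a,c)-h(c,b)\big)\Big\},$$
and put $M(h)(a,b)=\min\{1,\,h(a,b)+\Gamma(h)\}$. Adding $\Gamma(h)$ to every distance removes all violations, and capping at 1 preserves the triangle inequality. Metrics are fixed, because $\Gamma$ vanishes on $\Delta$. Since $\Gamma$ is 3-Lipschitz in $\ell_\infty$, the map $M$ is 4-stable. □

## 7 Discussion

### 7.1 Connection to Lipschitz Retracts

An $L$-stable morphing is an $L$-Lipschitz retraction of the cube onto the metric polytope. For a finite dimensional linear subspace, a theorem of Lindenstrauss [12] turns a Lipschitz retraction into a linear projection, and lower bounds follow from linear theory. That argument does not apply directly to $\Delta$. A retraction may move a violating input into the interior of $\Delta$, where no equations remain to exploit.

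Our construction borrows the idea of playing two norms against each other. It appears in the Lipschitz extension lower bound of Johnson, Lindenstrauss and Schechtman [13], and in related lower bounds for vertex sparsifiers [14, 15]. The additional difficulty here is to produce such a conflict using only inequalities on three variables, with overcorrection allowed.

Having three variables is essential to the construction. If two vectors sum to zero, they still do after their entries are truncated by magnitude, so no shift can make both truncated linear forms negative. For three vectors this fails, already on the entries $1,-\frac12,-\frac12$. Lemma 4.2 exploits that failure across about $\sqrt m$ scales of magnitude at once.

### 7.2 Other

- A gap remains between our lower bounds and the polynomial upper bound of Theorem 2.2. We do not know whether the best stability constant in $\ell_1$ is $n^{o(1)}$ or $n^{\Omega(1)}$.
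- Our hard inputs take values in $[1/3,1]$, and the discrete ones use three distinct distances. The theorems say nothing about maps defined only on the $\{0,1\}$-valued inputs of Correlation Clustering.
- The bounds concern algorithms whose output distribution depends only on the current input. They do not apply to a dynamic algorithm that may also consult its previous output.

## A Proof of Lemma 4.2

Let $P_i$ be the operator on $\mathbb R^X$ that averages over coordinate $i$. The $P_i$ are commuting orthogonal projections. Hence
$$P=\frac1m\sum_{i=1}^mP_i$$
has all its eigenvalues in $\{0,1/m,\dots,1\}$. Its kernel consists of the vectors that sum to zero on every line. Let $\Pi$ be the orthogonal projection onto this kernel, and let $P^+$ be the pseudoinverse of $P$. The operator norm of $P^+$ is at most $m$.

Consider the symmetries of $X$ obtained by permuting the coordinates and permuting the three symbols within each coordinate. They commute with $P$, and therefore with $\Pi$ and $P^+$. A vector is radial about $a$ exactly when it is invariant under the symmetries that fix $a$. Thus $\Pi$ and $P^+$ preserve radial vectors.

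A radial vector $\psi_a$ in the kernel satisfies $\psi(r)+2\psi(r+1)=0$ for $0\le r<m$. It is therefore a multiple of $\varphi_a$, which itself lies in the kernel. So $\Pi\zeta_a$ is a multiple of $\varphi_a$. By (5),
$$\langle\Pi\zeta_a,\varphi_a\rangle=\langle\zeta_a,\varphi_a\rangle=0,$$
and hence $\Pi\zeta_a=0$. It follows that $\xi_a=P^+\zeta_a$ satisfies $P\xi_a=\zeta_a$. The vector $\xi_a$ is radial about $a$, and by translation invariance its profile $\xi$ does not depend on $a$.

Define
$$\beta_\ell=\frac13\sum_{a\in\ell}\xi_a .$$
Fix $a$, and let $\ell_i$ be the line through $a$ in direction $i$. Then $\beta_{\ell_i}=P_i\xi_a$. The average of these $m$ vectors is $P\xi_a=\zeta_a$, so
$$\sum_{i=1}^m w_{a,\ell_i}=0. \tag{8}$$

The symmetries that fix $a$ permute the vectors $w_{a,\ell_i}$ in every possible way, and they fix every vector that is radial about $a$. The inner product of $w_{a,\ell_i}$ with such a radial vector is therefore independent of $i$. By (8) it is zero. This proves the first assertion.

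By the same symmetry, the vectors $w_{a,\ell_i}$ have a common squared norm $\rho$ and a common pairwise inner product. Translation invariance shows that $\rho$ does not depend on $a$. By (8), the pairwise inner product is $-\rho/(m-1)$. Finally, $w_{a,\ell_i}\perp\zeta_a$, so
$$\rho\le\frac1m\sum_{i=1}^m\|P_i\xi_a\|^2=\langle\xi_a,P\xi_a\rangle=\langle P^+\zeta_a,\zeta_a\rangle\le m\|\zeta_a\|^2\le\frac{3m}{\gamma}. \qquad\square$$
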